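# Constant Time Inference with Hidden Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational models, such as Markov logic networks, have a hidden variable for every pair or short tuple of entities. We study how many entities must be sampled to estimate the optimal score or the free energy of such a model within an additive error $\varepsilon$, under arbitrary evidence. When the hidden variables belong to single entities, the optimal score is known to require $\Theta(\varepsilon^{-2})$ samples. For hidden relations, the optimal exponent was unknown, and the general bounds were towers of exponentials. We prove that the sample complexity for hidden binary relations is $\varepsilon^{-4}$ up to logarithmic factors. For every arity $a$, we prove that it is polynomial in $1/\varepsilon$, with an exponent between $2^a$ and $2^{a+1}$. The upper bounds are attained by solving the model induced on a uniform sample and do not depend on the number of entities. The lower bounds hold for every algorithm.

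## 1 Introduction

Probabilistic models of relational data are used for link prediction, entity resolution, and social network analysis. Markov logic networks [24] and exponential random graph models [9] are standard examples. On a million entities, one hidden binary relation already has about $10^{12}$ variables, so even writing down a joint state is impractical. Lifted inference avoids this cost when the entities are interchangeable, but observed relations destroy that symmetry [27].

This paper asks how well the optimal score and the free energy can be estimated from *a constant number of entities*. Consider an analyst who removes duplicates from a database. The hidden relation says which records match, and the rules reward agreement with observed similarities and penalize failures of transitivity. To compare two sets of rules, she samples some records and optimizes each set on the sample. Her estimates are optimistic, because the hidden relation can fit accidents of the sample. She needs to know how quickly this bias vanishes.

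The question is well understood when each hidden variable belongs to one entity. The problem is then a dense constraint satisfaction problem, and a long line of work ended with the optimal bound $\Theta(\varepsilon^{-2})$ [2, 5, 7, 13, 19, 25]. Jain et al. [14] gave a polynomial bound for the free energy. These theorems do not cover hidden relations. The pairs inside a sample are not a uniform sample of pairs, and the factors touch only a vanishing fraction of the tuples of variables.

Let $a$ be the largest arity of a hidden relation. For any fixed $a$, rule size, and label set, we show that the following sample sizes suffice, up to logarithmic factors.

- For $a=2$, we need $\varepsilon^{-4}$ entities.
- For general $a$, we need $\varepsilon^{-p_a}$ entities, where $p_a=\min\{2\cdot a!,\ 2^{a+1}\}$.

We also construct models on which every algorithm needs $\varepsilon^{-2^a}$ entities, up to logarithmic factors. This settles the binary case. For $a\ge3$ it determines the exponent within a factor of two, and we leave the exact value open.

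**Contributions:**

- We determine the optimal exponent of the sample complexity for hidden binary relations.
- We prove polynomial bounds for the optimal score and the free energy at every arity.
- We prove that the exponent must grow exponentially with the arity.

**Table 1.** The number of entities needed for additive error $\varepsilon$. Our bounds omit logarithmic factors.

| Hidden arity | Earlier work | Upper bound (Thms. 1, 2) | Lower bound (Thm. 4) |
|---|---|---|---|
| $1$ | $\Theta(\varepsilon^{-2})$ [5, 7] | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $2$ | polynomial for edge editing [8] | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ |
| $3$ | tower type [16] | $\varepsilon^{-12}$ | $\varepsilon^{-8}$ |
| $a\ge4$ | tower type [16] | $\varepsilon^{-2^{a+1}}$ | $\varepsilon^{-2^a}$ |

## 2 Related Work

### 2.1 Relational Models

Richardson and Domingos [24] introduced Markov logic networks. Their behavior changes with the size of the domain, and Mittal et al. [20] proposed rescaling the weights to compensate. Kuželka et al. [17] bounded the error of estimating the frequencies of formulas from a sampled subdomain. Chen et al. [10] studied how the likelihood transfers between domain sizes. In our problem the relation is not observed. It is optimized or summed out after the sample is drawn, and this causes the bias.

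### 2.2 Sampling Theorems for Dense Problems

Goldreich et al. [13] showed that dense Max-Cut can be estimated from polynomially many vertices. Alon et al. [2] proved an $O(\varepsilon^{-4}\log(1/\varepsilon))$ bound for dense constraint satisfaction problems, with later improvements by Rudelson and Vershynin [25] and by Mathieu and Schudy [19]. The optimal bound was obtained recently by Bender and Krauthgamer [7] for Max-Cut and by Bei and Wu [5] for general dense constraint satisfaction problems. All of these results concern $a=1$, where we claim no improvement.

Optimization over edge labels appears in nondeterministic property testing, introduced by Lovász and Vesztergombi [18]. Karpinski and Markó [16] gave effective bounds for hypergraphs. They are towers whose height is linear in the arity, and they are the best general bounds that we know of. Closest to our work, Carenini and Seth [8] estimate the distance to a testable graph property with polynomial loss, by reducing an edge editing problem to a vertex labeling problem. We are not aware of matching upper and lower bounds for any $a\ge2$.

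Our proofs use several known techniques. Inserting vertices greedily is the method of [19], and telescoping over sample sizes comes from multilevel Monte Carlo [12]. Removing correlations by conditioning is due to [4, 21, 23], and Jain et al. [15] used it to bound the mean-field error. Conditioning on anchor vertices, one arity at a time, is standard for exchangeable hypergraphs [3]. Our lower bound uses a row and column check of the kind found in free games [1], short probabilistically checkable proofs [6, 11], and the expander replacement of [22].

## 3 Background

### 3.1 Notations

Let $V$ be a set of $n$ entities, and let $[q]=\{1,\dots,q\}$. We write $\mathrm{Ent}$ for Shannon entropy and $\operatorname{avg}$ for a uniform average. Logarithms are natural. The notations $\tilde O$, $\tilde\Omega$, and $\tilde\Theta$ hide powers of $\log(1/\varepsilon)$.

### 3.2 Relational Model

A model has an *arity* $a$, a *width* $r\ge a$, and $q\ge2$ labels. An *atom* is a subset of $V$ of size at most $a$, including the empty set. A *labeling* $x$ gives each atom $e$ a label $x_e\in[q]$.

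Every $r$-subset $T\subseteq V$ has a *factor* $\phi_T(x)\in[0,1]$, which depends only on the labels of the atoms inside $T$. Different factors may be unrelated, so they can encode arbitrary evidence. For $S\subseteq V$ with $|S|\ge r$, the induced score and its optimum are
$$H_S(x)=\operatorname*{avg}_{T\subseteq S,\ |T|=r}\phi_T(x),\qquad \mathrm{OPT}(S)=\max_x H_S(x),$$
where $x$ ranges over the labelings of $S$.

If $S$ has $m$ atoms, its normalized free energy at temperature $\tau\in(0,1]$ is
$$F_\tau(S)=\frac{\tau}{m}\log\Big(q^{-m}\sum_x e^{mH_S(x)/\tau}\Big)=\max_{X}\Big\{\mathbb E H_S(X)-\tau\Big(\log q-\frac{\mathrm{Ent}(X)}{m}\Big)\Big\}.$$
The second equality is the Gibbs variational principle, and its maximum is over random labelings $X$.

### 3.3 Examples of Models

**Dense constraint satisfaction problems and Ising models** have $a=1$.

**Entity resolution** has $a=2$ and $r=3$. The label of a pair says whether its records match. A factor scores the three pairs of a triple against the evidence and checks transitivity.

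**Exponential random graph models** have $a=2$. The width is the size of the largest motif, and the factors may depend on covariates.

**Markov logic networks** fit the definition when the weight of each formula is divided by its number of groundings. The label of $e$ lists the truth values of the hidden ground predicates whose set of constants is $e$. The width is the largest number of variables in a formula. Observed predicates do not count toward $a$.

### 3.4 Problem Formulation

An algorithm selects entities, possibly adaptively, and sees every factor contained in the selected set. For fixed $a$, $r$, and $q$, the *sample complexity* is the least number of entities with which some algorithm estimates $\mathrm{OPT}(V)$ within $\varepsilon$, with probability at least $2/3$, for every model of every size. The definition for $F_\tau(V)$ is the same.

## 4 Main Results

All of our upper bounds concern the following estimator. Its running time does not depend on $n$.

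**Algorithm 1: Estimate by an induced model**

1. Draw a uniform $k$-subset $S\subseteq V$, where $r\le k\le n$.
2. Return $\mathrm{OPT}(S)$, or $F_\tau(S)$ for the free energy.

### 4.1 Constant Time Approximation for Binary Relations

**Theorem 1.** *Let $a\ge1$. There is a constant $C=C(a,r)$ such that, with probability at least $1-\delta$,*
$$|\mathrm{OPT}(S)-\mathrm{OPT}(V)|\le C(\log q)^{(a+1)/2}\,\frac{\log(2+k)}{k^{1/(2\cdot a!)}}+r\sqrt{\frac{\log(2/\delta)}{2k}}.$$
*In particular, $\tilde O(\varepsilon^{-4})$ entities suffice when $a=2$.*

*Proof Sketch.* We insert the missing entities one at a time. Labeling the atoms that contain a new entity is a problem of arity $a-1$. The bias is controlled by how much better a sampled entity does in this problem than a new one. By induction, the values of this problem on subsamples of sizes $s$ and $2s$ are close. We apply a union bound to these small differences. Section 8.2 gives the details. ∎

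### 4.2 Constant Time Approximation for Higher Arities

The next theorem has a better exponent when $a\ge4$.

**Theorem 2.** *There is a constant $C=C(a,r)$ such that, with probability at least $1-\delta$,*
$$|\mathrm{OPT}(S)-\mathrm{OPT}(V)|\le C\,\frac{\sqrt{\log q}}{k^{1/2^{a+1}}}+r\sqrt{\frac{\log(2/\delta)}{2k}}.$$

*Proof Sketch.* After we condition on the labels that involve a few anchor entities, the largest atoms can be labeled independently. This gives a model of smaller arity with longer labels. Each reduction squares a parameter that measures the label length. Section 8.3 gives the details. ∎

### 4.3 Constant Time Approximation of the Free Energy

**Theorem 3.** *Let $a\ge2$ and $p_a=\min\{2\cdot a!,\,2^{a+1}\}$. There is a constant $C=C(a,r,q)$ such that, for every $\tau\in(0,1]$, with probability at least $1-\delta$,*
$$|F_\tau(S)-F_\tau(V)|\le C\,\frac{\log^C(2+k)}{k^{1/p_a}}+C\sqrt{\frac{\log(2/\delta)}{k}}.$$

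*Proof Sketch.* The mean-field approximation has error $O(k^{-1/3})$. The mean-field value is the optimal score of a model of the same arity whose labels are distributions. Section 8.4 gives the details. ∎

## 5 Lower Bounds

The growth of the exponent cannot be avoided by a better estimator or by a better choice of entities.

**Theorem 4.** *For every $a\ge1$ there is a $q_a$ with the following property. For all fixed $r\ge2^a$ and $q\ge q_a$, the sample complexity of $\mathrm{OPT}$ is $\tilde\Omega(\varepsilon^{-2^a})$. The same bound holds for $F_\tau$ when $\tau\le\varepsilon/\log q$.*

*Proof Sketch.* We construct penalties that force the entities to agree with a common memory of $M$ bits. With unary variables, disagreement costs about $M^{-1/2}$. With one more argument, each entity can hold an encoded row of a square memory. We check the rows and the columns with memories of size about $\sqrt M$. Hence, at arity $a$, disagreement costs about $M^{-1/2^a}$. Each entity then imposes one parity equation on the memory, and $M/10$ entities cannot reveal whether the equations are satisfiable. Section 8.5 gives the details. ∎

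Theorems 1, 3, and 4 give the following.

**Corollary 5.** *For $a=2$ and fixed $r\ge4$ and $q\ge q_2$, the sample complexity of the optimal score is $\tilde\Theta(\varepsilon^{-4})$. So is that of the free energy, in the worst case over $\tau\in(0,1]$.*

### 5.1 Discussion on Negative Results

The width and the arity play different roles. Longer rules change only the constants in our upper bounds, whereas one more hidden argument doubles the exponent in our lower bound. The construction shows why. At precision $\varepsilon$, a hidden relation of arity $a$ can act as a shared memory of about $\varepsilon^{-2^a}$ bits, and a smaller sample can be memorized. Our hard models have low temperature and width $2^a$, so we do not exclude faster rates at a fixed temperature or a smaller width.

## 6 Practical Implications

- Scores and normalized log-partition functions can be estimated on a random subdomain without any symmetry assumption on the evidence.
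- The bias can decay much more slowly than the fluctuations, which are $O(k^{-1/2})$. Agreement between repeated subsamples therefore does not certify accuracy.
- The guarantees are additive in the normalized score. They are informative for dense models, and they do not assert that the optimal labeling is recovered.

## 7 Conclusion

We showed that the optimal score and the free energy of a relational model can be estimated from polynomially many entities. For hidden binary relations, the optimal number is $\varepsilon^{-4}$ up to logarithmic factors. For arity $a$, the optimal exponent is between $2^a$ and $\min\{2\cdot a!,2^{a+1}\}$. The first open case is $a=3$, where it is between $8$ and $12$.

## 8 Proofs

In Sections 8.1–8.3, $C$ denotes constants that depend only on $a$ and $r$.

### 8.1 Basic Facts

**Lemma 6.** *Let $R$ be a uniform $j$-subset of a finite set. Suppose that each of $Z_1(R),\dots,Z_K(R)$ changes by at most $w/j$ when one element of $R$ is replaced. Then*
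$$\Pr[|Z_i-\mathbb EZ_i|\ge u]\le2e^{-2ju^2/w^2},\qquad \mathbb E\max_i\,(Z_i-\mathbb EZ_i)\le w\sqrt{\frac{\log K}{2j}}.$$

*Proof.* Reveal the elements of $R$ in random order. The completions of two choices for the next element can be coupled by transposing these two choices. The resulting sets differ by at most one replacement. Thus each increment of the Doob martingale lies in an interval of length $w/j$. Hoeffding's lemma gives $\mathbb Ee^{\lambda(Z_i-\mathbb EZ_i)}\le e^{\lambda^2w^2/(8j)}$ for all real $\lambda$, and both bounds follow. ∎

Restricting an optimal labeling of $V$ to $S$ shows that $\mathbb E\,\mathrm{OPT}(S)\ge\mathrm{OPT}(V)$. Define the worst-case bias
$$\Gamma_a(k)=\sup\big\{\mathbb E\,\mathrm{OPT}(S)-\mathrm{OPT}(V)\big\},$$
where the supremum is over models with arity $a$, width at most $r$, $q$ labels, and $n\ge k$.

An entity of $S$ lies in a fraction $r/k$ of its factors, so replacing it changes $\mathrm{OPT}(S)$ by at most $r/k$. By Lemma 6, it remains only to bound $\Gamma_a(k)$ in Theorems 1 and 2.

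When $a=0$, there are $q$ labelings, and Lemma 6 gives
$$\Gamma_0(k)\le r\sqrt{\frac{\log q}{2k}}.\tag{1}$$

### 8.2 Proof of Theorem 1

Let $\alpha_a=1/(2\cdot a!)$ and $\rho_a(z)=(\log q)^{(a+1)/2}z^{-\alpha_a}\log(2+z)$. We prove $\Gamma_a(k)\le C\rho_a(k)$ by induction on $a$, starting from (1).

Let $v\notin R\subseteq V$, and let $x$ label $R$ or a superset of $R$. Define
$$h_v(x;R)=\max\ \operatorname*{avg}_{U\subseteq R,\ |U|=r-1}\phi_{U\cup\{v\}}.$$
Here the atoms inside $R$ are labeled by $x$, and the maximum is over the labels of the atoms containing $v$. Regard the label of $e\cup\{v\}$ as a label of $e$. Then $h_v(x;R)$ is the optimum of a model on $R$ with arity $a-1$ and width $r-1$. Hence, for every $x$ and a uniform $s$-subset $R'\subseteq R$ with $s\ge r$,
$$0\le\mathbb E_{R'}h_v(x;R')-h_v(x;R)\le\Gamma_{a-1}(s).\tag{2}$$

**Inserting one entity.** Let $f(k)=\mathbb E\,\mathrm{OPT}(S)$, and suppose $k<n$. Fix an optimal labeling $x^S$ of each $S$, and draw $v$ uniformly from $V\setminus S$. Extending $x^S$ optimally to $v$ gives
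$$\mathrm{OPT}(S\cup\{v\})\ge\Big(1-\frac r{k+1}\Big)\mathrm{OPT}(S)+\frac r{k+1}\,h_v(x^S;S).$$
Therefore
$$f(k)-f(k+1)\le\frac{r}{k+1}\,G_k,\qquad G_k=\mathbb E\big[\mathrm{OPT}(S)-h_v(x^S;S)\big].\tag{3}$$

**Passing to a subsample.** For $r\le s\le k/2$, draw a uniform $s$-subset $R\subseteq S$ and a uniform $u\in S\setminus R$. Put
$$D(s)=\mathbb E\big[h_u(x^S;R)-h_v(x^S;R)\big].$$
The score $H_S(x^S)$ is the average over $u\in S$ of the average factor containing $u$. Thus (2) gives
$$\mathbb E\,\mathrm{OPT}(S)\le\mathbb E\,h_u(x^S;S\setminus\{u\})\le\mathbb E\,h_u(x^S;R).$$
It also gives $\mathbb E\,h_v(x^S;S)\ge\mathbb E\,h_v(x^S;R)-\Gamma_{a-1}(s)$. Consequently,
$$G_k\le D(s)+\Gamma_{a-1}(s).\tag{4}$$

**Telescoping over sizes.** Let $\nu=\min\{k/2,\,n-k\}$. Given $R$, each of $S\setminus R$ and $V\setminus S$ is a uniform subset of $V\setminus R$ of size at least $\nu$. There are at most $q^{(a+1)s^a}$ labelings of $R$. Suppose that $g_u(x;R)$ depends on $x$ only inside $R$ and takes values in an interval of length $w$. Applying Lemma 6 to both subsets gives
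$$\mathbb E\big[g_u(x^S;R)-g_v(x^S;R)\big]\le\mathbb E\max_x\Big[\operatorname*{avg}_{u\in S\setminus R}g_u(x;R)-\operatorname*{avg}_{v\in V\setminus S}g_v(x;R)\Big]\le Cw\sqrt{\frac{s^a\log q}{\nu}}.\tag{5}$$
Taking $g=h$ shows that $D(r)\le C\sqrt{(\log q)/\nu}$.

Next, let $|R|=2s\le k/2$ and take
$$g_u(x;R)=h_u(x;R)-\mathbb E_{R'}h_u(x;R'),$$
where $R'$ is a uniform half of $R$. By (2), this lies in $[-\Gamma_{a-1}(s),0]$ for every $x$. The triples $(S,R',u)$ and $(S,R',v)$ have the distributions that define $D(s)$. Hence (5) gives
$$D(2s)-D(s)\le C\,\Gamma_{a-1}(s)\sqrt{\frac{s^a\log q}{\nu}}.\tag{6}$$

We claim that $G_k\le C\rho_a(\nu)$. This is trivial if $\nu<r^a$. Otherwise, let $s$ be the largest number of the form $r2^l$ with $s^a\le\nu$. By (4) and (6),
$$G_k\le\Gamma_{a-1}(s)+C\sqrt{\frac{\log q}{\nu}}\Big(1+\sum_{s'=r,2r,\dots,s/2}(s')^{a/2}\,\Gamma_{a-1}(s')\Big).$$
If $a=1$, the sum has $O(\log(2+\nu))$ terms, each at most $C\sqrt{\log q}$ by (1). If $a\ge2$, then $a/2-\alpha_{a-1}\ge1/2$. The induction hypothesis and a geometric series then bound the sum by $Cs^{a/2}\rho_{a-1}(s)$. In both cases, the claim follows from $\nu^{1/a}/2<s\le\nu^{1/a}$.

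**Inserting all entities.** We sum (3) from $k$ to $n-1$ and split the sum at $2n/3$:
$$f(k)-f(n)\le C\sum_{j\ge k}\frac{\rho_a(j/2)}{j}+\frac Cn\sum_{i=1}^n\rho_a(i)\le C\rho_a(k).$$
Since $f(n)=\mathrm{OPT}(V)$, the induction is complete. ∎

### 8.3 Proof of Theorem 2

In this section, an atom of size $l$ takes its label from a finite set $\Sigma_l$.

Let $X$ be a random labeling of $S$, with an arbitrary distribution given $S$. Let $A$ be a sequence of distinct entities of $S$, called *anchors*. For an $a$-set $E\subseteq S\setminus A$, the *view* $W(A,E)$ consists of $A$, $E$, and the labels of all atoms inside $A\cup E$ other than $E$.

Below, anchors and sets disjoint from them are drawn uniformly from $S$, independently of $X$ given $S$. For each number of anchors, let $\Pi(\cdot\mid W)$ be the conditional distribution of $X_E$ given its view. We define it arbitrarily on views of probability zero.

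**Lemma 7.** *Let $a\ge1$, $t\ge1$, and $k\ge rt$. There is an $s\le r(t-1)$ with the following property. Draw $s$ anchors $A$ and an $r$-set $T\subseteq S\setminus A$. Obtain $\tilde X$ from $X$ by redrawing $X_E$ from $\Pi(\cdot\mid W(A,E))$, independently for each $a$-set $E\subseteq T$. Then*
$$\big|\mathbb E\phi_T(\tilde X)-\mathbb EH_S(X)\big|\le\sqrt{\binom ra\frac{\log|\Sigma_a|}{2t}}.$$

*Proof.* Let $\eta(s)=\mathrm{Ent}(X_E\mid W(A,E))$ with $s$ anchors. This function is nonincreasing and takes values in $[0,\log|\Sigma_a|]$. Hence some $s\in\{0,r,\dots,r(t-1)\}$ satisfies
$$\eta(s)-\eta(s+r-a)\le\frac{\log|\Sigma_a|}t.$$

Order $T$ at random, and index its $a$-subsets $E$ by their positions. Let $Z$ consist of $A$, the ordered set $T$, and the labels of all atoms inside $A\cup T$ except these $a$-subsets. Each $W(A,E)$ is a function of $Z$.

Knowing $Z$ and $(X_{E'})_{E'\ne E}$ amounts to knowing the view of $E$ with $T\setminus E$ appended to the anchors, together with an independent ordering of $E$. The chain rule therefore gives
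$$\mathrm{Ent}\big((X_E)_E\mid Z\big)\ge\sum_E\mathrm{Ent}\big(X_E\mid Z,(X_{E'})_{E'\ne E}\big)=\binom ra\eta(s+r-a).$$
The Kullback–Leibler divergence of the law of $(Z,(X_E)_E)$ from the law of $(Z,(\tilde X_E)_E)$ is thus
$$\binom ra\eta(s)-\mathrm{Ent}\big((X_E)_E\mid Z\big)\le\binom ra\frac{\log|\Sigma_a|}{t}.$$
The lemma follows from Pinsker's inequality and $\mathbb E\phi_T(X)=\mathbb EH_S(X)$. ∎

**Lemma 8.** *There is a constant $C_a=C_a(r)$ with the following property. Let $0<\varepsilon\le1$ and $\beta\ge1/\varepsilon$. Suppose that $\log|\Sigma_l|\le\varepsilon^2\beta^{a-l+1}$ for $0\le l\le a$, and that $k\ge C_a\beta^{2^a}$. Then $\mathbb E\,\mathrm{OPT}(S)-\mathrm{OPT}(V)\le C_a\varepsilon$.*

*Proof.* We use induction on $a$.

**Base case:** For $a=0$, the statement follows from (1).

**Inductive step:** Apply Lemma 7 with $t=\lceil\beta\rceil$ to an optimal labeling $X$ of $S$. It gives $s\le r\beta$ and an error of at most $C\varepsilon$.

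For each sequence $A$ of $s$ anchors, we define a model of arity $a-1$ on $V\setminus A$. The label of an atom $e$ is a list
$$y_e=(y_{e,J})_{J\subseteq A,\ |e|+|J|\le a},\qquad y_{e,J}\in\Sigma_{|e|+|J|}.$$
We read $y_{e,J}$ as a label of $e\cup J$. For an $a$-set $E$, the lists on the proper subsets of $E$ then specify a view of $E$. Generate a labeling $x$ of $V\setminus A$ by setting $x_e=y_{e,\emptyset}$ for $|e|<a$, and by drawing every $x_E$ independently from $\Pi$ given its view. The new factors are $\phi^A_T(y)=\mathbb E\phi_T(x)$. Write $\mathrm{OPT}^A$ for the optimum of this model.

Every score of the new model is an average of scores of the old one. Since at most a fraction $rs/n$ of the factors meet $A$,
$$\mathrm{OPT}^A(V\setminus A)\le\mathrm{OPT}(V\setminus A)\le\mathrm{OPT}(V)+\frac{rs}n\le\mathrm{OPT}(V)+C\varepsilon.\tag{7}$$
The last step uses $n\ge k\ge\beta^2$ and $\beta\ge1/\varepsilon$. Conversely, the labeling $y_{e,J}=X_{e\cup J}$ and Lemma 7 show that
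$$\mathbb E\,\mathrm{OPT}(S)\le\mathbb E\,\mathrm{OPT}^A(S\setminus A)+C\varepsilon.\tag{8}$$

Put $\beta'=(a+1)r^a\beta^2$. For $l\le a-1$, the new label sets satisfy
$$\log|\Sigma'_l|\le\sum_{i=0}^{a-l}s^i\,\varepsilon^2\beta^{a-l-i+1}\le(a+1)r^a\varepsilon^2\beta^{a-l+1}\le\varepsilon^2(\beta')^{a-l}.$$
Given $A$, the set $S\setminus A$ is a uniform $(k-s)$-subset of $V\setminus A$. If $C_a$ is large enough, then $k-s\ge C_{a-1}(\beta')^{2^{a-1}}$. The induction hypothesis gives
$$\mathbb E\big[\mathrm{OPT}^A(S\setminus A)\mid A\big]\le\mathrm{OPT}^A(V\setminus A)+C_{a-1}\varepsilon.$$
Together with (7) and (8), this proves the lemma. ∎

To prove Theorem 2, take $\beta=(k/C_a)^{1/2^a}$ and $\varepsilon=\sqrt{(1+\log q)/\beta}$. If $\varepsilon>1$, the bound is trivial. Otherwise, Lemma 8 gives $\Gamma_a(k)\le C_a\varepsilon$. ∎

### 8.4 Proof of Theorem 3

Here $C$ may also depend on $q$. Define a *soft model* whose labels are the distributions on $[q]$ with probabilities that are multiples of $1/k$. Its factors are
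$$\phi^{\rm soft}_T(p)=\mathbb E_{x\sim\bigotimes_ep_e}\phi_T(x)-\tau\operatorname*{avg}_{E\subseteq T,\ |E|=a}\big(\log q-\mathrm{Ent}(p_E)\big).$$

**Lemma 9.** *If $U\subseteq V$ and $|U|\ge k$, then $|F_\tau(U)-\mathrm{OPT}^{\rm soft}(U)|\le Ck^{-1/3}$.*

*Proof.* Let $U$ have $j$ entities and $m$ atoms. We may assume that $j$ exceeds a large constant. The atoms of size less than $a$ form a fraction at most $C/j$ of all atoms. Using product distributions in the variational principle therefore gives $F_\tau(U)\ge\mathrm{OPT}^{\rm soft}(U)-C/j$.

For the converse, let $X$ attain the maximum in the variational principle. Apply Lemma 7 with both the population and the sample equal to $U$, and with $t=\lfloor j^{2/3}/r\rfloor$. Call an atom *free* if it has size $a$ and avoids $A$. Put $p_E=\Pi(\cdot\mid W(A,E))$ on the free atoms, and let $p_e$ be the point mass at $X_e$ on the others. Lemma 7 gives
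$$\mathbb E\,\mathbb E_{x\sim\bigotimes_ep_e}H_U(x)\ge\mathbb EH_U(X)-Ct^{-1/2}-\frac{rs}j.$$

A fraction at most $C(s+1)/j$ of the atoms is not free, and the view of a free atom contains no labels of free atoms. For fixed $A$, apply the chain rule with the free atoms last, and then average over $A$. This gives
$$\frac{\mathrm{Ent}(X)}m\le\frac{C(s+1)}j+\mathbb E\operatorname*{avg}_{E\subseteq U,\ |E|=a}\mathrm{Ent}(p_E).$$
Since $s\le j^{2/3}$, the expected soft score of $p$ is at least $F_\tau(U)-Cj^{-1/3}$. Rounding the distributions to multiples of $1/k$ changes the soft score by at most $C\log(2+k)/k$. ∎

The soft model has arity $a$ and at most $(k+1)^q$ labels, and its factors lie in $[-\log q,1]$. We rescale the factors and apply Theorem 1 or Theorem 2. We then apply Lemma 9 to $S$ and to $V$. Its error is absorbed because $p_a\ge4$. ∎

### 8.5 Proof of Theorem 4

Constants in this section depend only on $a$. We first work with multipartite problems and convert them into models at the end.

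A *multipartite problem* has finitely many *sorts*, each of which is a finite probability space. A *table* is a function from a product of distinct sorts to a finite alphabet, and its arity is its number of arguments. We draw one element from every sort independently. The *cost* is a number in $[-1,1]$ determined by these elements and by the values of the tables at them. The goal is to choose tables that minimize the expected cost.

A *memory gadget of size $M$ and strength $\kappa\in(0,1]$* is a multipartite problem with one unspecified sort $P$, whose elements are called *readers*. Each reader has a given address $\ell(p)\in[M]$. One table $\sigma:P\to\{\pm1\}$ records the bit that it reads. The cost depends on $p$ only through $\ell(p)$ and the values of the tables. Whenever $\ell(p)$ is uniformly distributed, the gadget must have two properties.

- **Completeness.** If $\sigma=\mu\circ\ell$ for some memory $\mu:[M]\to\{\pm1\}$, then the other tables can be chosen to make the expected cost zero.
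- **Soundness.** For all tables, the expected cost is at least $\kappa\min_\mu\Pr[\sigma(p)\ne\mu(\ell(p))]$.

We use two operations on gadgets.

1. We can run a separate copy for each element of another sort, called the *parameter*. The parameter becomes an argument of every table, so arities increase by one.
2. We can let a reader read $d$ bits, where $d$ is a constant. We apply the gadget to the reader space $P\times[d]$, store $d$ values in one table entry, and average the cost over $[d]$. This changes neither the arities nor the number of sorts.

**Lemma 10.** *For even $M$, there is a memory gadget of size $M$ and strength $1/(6\sqrt M)$ with two sorts and two Boolean tables of arity one.*

*Proof.* The second sort is $\{\pm1\}^{M+1}$ with the uniform distribution. Its elements are $g=(g_0,\dots,g_M)$, and it carries a table $y(g)\in\{\pm1\}$. Let $B_j$ be a sum of $j$ independent uniform signs, and let $b_j=\mathbb E|B_j|$. The cost is
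$$\frac14\Big[\frac{b_{M+1}}M-y(g)\Big(\frac{g_0}M+\sigma(p)\,g_{\ell(p)}\Big)\Big].$$
Put $z_i=\mathbb E[\sigma(p)\mid\ell(p)=i]$. The minimum over $y$ of the expected cost is
$$\frac1{4M}\Big(b_{M+1}-\mathbb E\Big|g_0+\sum_{i=1}^Mz_ig_i\Big|\Big).\tag{9}$$
This is zero when every $z_i$ is $\pm1$, which proves completeness.

Let $K$ be a sum of independent Bernoulli variables with means $|z_i|$. Jensen's inequality and symmetry give $\mathbb E|g_0+\sum_i z_ig_i|\le\mathbb E\,b_{K+1}$. Moreover, $b_{j+1}-b_j=\Pr[B_j=0]$, which is at least $1/\sqrt{2j}$ for even $j\ge2$. At least half of the integers $K+1,\dots,M$ are even, so
$$b_{M+1}-b_{K+1}\ge\frac{M-K}{2\sqrt{2M}}.$$
Finally, $\mathbb E[M-K]=\sum_i(1-|z_i|)=2M\min_\mu\Pr[\sigma\ne\mu\circ\ell]$. Substituting into (9) proves soundness, since $4\sqrt2<6$. ∎

To enlarge the memory, we use two published results. Distances between words are relative Hamming distances.

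- **Codes** (Spielman [26]). There is a constant $\theta>0$ such that, for every $L$, there is a systematic code $\mathrm{Enc}:\{\pm1\}^L\to\{\pm1\}^{L'}$ with $L'=O(L)$, distance at least $4\theta$, and an encoding circuit of size $O(L)$.
- **Short proofs of proximity** (Ben-Sasson and Sudan [6], Dinur [11]). For every $\gamma>0$ there is a constant $Q$ with the following property. Every Boolean circuit of size $t$, counting its inputs, has a list of at most $t\operatorname{polylog}(2t)$ tests. Each test reads at most $Q$ bits of the input and of an auxiliary proof. Every satisfying input has a proof that passes all tests. An input at distance more than $\gamma$ from all satisfying inputs fails at least half of the tests, for every proof.

We put these results in a regular form. A *network* has $N$ nodes with $d$ ports each. The ports are perfectly matched into *wires*, and each node has a predicate on its ports. An assignment gives each port a bit. A *defect* is a node whose predicate fails or a wire whose ends disagree. The *input* of the assignment is the word on the first ports of the first $L'$ nodes.

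**Lemma 11.** *There are constants $c_0>0$ and $d\ge4$, with $d$ a power of two, such that the following holds. For every $L$, there is a power of two $N$ with $L'\le N\le L\operatorname{polylog}(2L)$. For every $j\in[L]$ and $b\in\{\pm1\}$, there is an $N$-node network $\mathcal N_{j,b}$ with two properties.*

1. *If $w_j=b$, then some assignment with input $\mathrm{Enc}(w)$ has no defects.*
2. *If an assignment has fewer than $c_0L'$ defects, then its input is within distance $\theta$ of some $\mathrm{Enc}(w)$ with $w_j=b$.*

*Proof.* The set $\{\mathrm{Enc}(w):w_j=b\}$ is recognized by a circuit of size $O(L)$. Take its tests for $\gamma=\theta/2$, and repeat the list until there are at least $L'$ tests.

Create one node for each test, with the test as its predicate. For each input or proof bit, create a *cloud* with one node for each occurrence of the bit in a test, and wire each occurrence to its test. The cloud of an input bit also contains an input node, whose first two ports are wired to each other. Connect each cloud by a bounded-degree graph with edge expansion at least one. The predicate of a cloud node requires all of its used ports to agree. Pad the network with unconstrained nodes and match the unused ports among themselves. Property 1 is immediate.

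Consider an assignment with $D$ defects. Define the value of a cloud node as the bit on its first used port, and take the majority value in each cloud. A cloud edge between different values is defective or has a defective endpoint, so there are at most $dD$ such edges. By expansion, at most $dD$ nodes disagree with their majorities.

A test that fails on the majority values has a defect in its own node, wires, or occurrence nodes, or it has an occurrence that disagrees with the majority. Thus at most $(d+1)D$ tests fail. Put $c_0=\theta/(2(d+1))$. If $D<c_0L'$, then fewer than half of the tests fail, so the majority input is within $\theta/2$ of a satisfying input. The actual input is within $dD/L'\le\theta/2$ of the majority input. ∎

**Lemma 12.** *For every $a\ge1$ and every power of two $M\ge2$, there is a memory gadget of size $M$ and strength at least $c\,M^{-1/2^a}/\log^C(2M)$. It has $2^a$ sorts, and its tables have arity at most $a$. The constants $c,C>0$, the number of tables, and their alphabets depend only on $a$.*

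*Proof.* We use induction on $a$.

**Base case:** This is Lemma 10.

**Inductive step:** Suppose that the lemma holds for $a$. Write $M=IL$, where $I$ and $L$ are powers of two and $L\le I\le2L$. Regard the address of $p$ as a pair $(i(p),j(p))\in[I]\times[L]$. Take $N$ from Lemma 11. Add the uniform sort $[N]$ and a table $z:P\times[N]\to\{\pm1\}^d$. We regard $z(p,\cdot)$ as an assignment to $\mathcal N_{j(p),\sigma(p)}$, and we write $z_p$ for its input. The cost at $(p,u)\in P\times[N]$ is the average of three terms.

1. The first term is the indicator that the predicate of node $u$ fails.
2. The second term is an arity-$a$ gadget of size $Nd/2$ with parameter $p$. Its readers are the ports, their bits are given by $z(p,\cdot)$, and the address of a port is its wire. Every wire has two ports, so the addresses are uniform.
3. The third term is an arity-$a$ gadget of size $I$ with parameter $u$, multiplied by $\mathbf 1[u\le L']$. Its reader is $p$, its address is $i(p)$, and its bit is the first coordinate of $z(p,u)$.

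The two gadgets have separate auxiliary sorts and tables. There are $2+2(2^a-1)=2^{a+1}$ sorts in total, and every table has arity at most $a+1$.

For completeness, give each reader a defect-free assignment whose input encodes row $i(p)$ of the memory. The first term vanishes. The bits in the other two terms are functions of their addresses, so their expectations can also be made zero.

For soundness, let $E_1,E_2,E_3$ be the expectations of the three terms, and let $\kappa$ be the smaller strength of the two gadgets. Let $D_p$ be the number of defects of reader $p$. Let $\bar z_i$ be the coordinatewise weighted majority of $z_p$ over the readers with $i(p)=i$. On a defective wire, one of the two ports disagrees with any given memory. Therefore
$$E_1+E_2\ge\frac{\kappa}{Nd}\,\mathbb ED_p,\qquad E_3\ge\frac{\kappa L'}{N}\,\mathbb E\operatorname{dist}(z_p,\bar z_{i(p)}).\tag{10}$$

Define row $i$ of a memory $\mu$ as the message whose codeword is nearest to $\bar z_i$. Suppose that $D_p<c_0L'$ and $\operatorname{dist}(z_p,\bar z_{i(p)})<\theta$. By Lemma 11, some $w$ with $w_{j(p)}=\sigma(p)$ has a codeword at distance less than $2\theta$ from $\bar z_{i(p)}$. This is the unique nearest codeword, so $\sigma(p)=\mu(\ell(p))$. Markov's inequality and (10) now give
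$$\Pr[\sigma\ne\mu\circ\ell]\le\frac{\mathbb ED_p}{c_0L'}+\frac{\mathbb E\operatorname{dist}(z_p,\bar z_{i(p)})}{\theta}\le\frac{CN}{\kappa L'}\,(E_1+E_2+E_3).$$
Both $I$ and $Nd/2$ are at most $\sqrt M\operatorname{polylog}(2M)$, and $N/L'\le\operatorname{polylog}(2M)$. Hence the new strength is at least $M^{-1/2^{a+1}}/\operatorname{polylog}(2M)$. ∎

*Proof of Theorem 4.* Take the gadget of Lemma 12, with strength $\kappa$. A reader is now a triple $(\ell_1,\ell_2,b)\in[M]^2\times\{\pm1\}$, and it reads two bits $\sigma_1,\sigma_2$ at the addresses $\ell_1,\ell_2$. The total cost is the average of the gadget cost and $\mathbf 1[\sigma_1\sigma_2\ne b]$. The two addresses are independent and uniform. We consider two distributions for $b$.

- In the *planted* case, a memory $\mu$ is drawn uniformly once, and $b=\mu(\ell_1)\mu(\ell_2)$.
- In the *null* case, $b$ is an independent uniform sign.

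**The optimal costs differ.** In the planted case, the minimum expected cost is zero. In the null case, suppose that a fraction $\gamma$ of the bits disagree with the nearest memory. Every memory violates half of the equations, so $\Pr[\sigma_1\sigma_2\ne b]\ge1/2-2\gamma$. The expected cost is therefore at least
$$\tfrac12\big(\max\{0,\tfrac12-2\gamma\}+\kappa\gamma\big)\ge\frac\kappa8.$$

**Conversion into a model.** Add dummy sorts until there are $r$ sorts. Independently give each of $n$ entities a uniform sort and a *type* drawn from that sort. A label has one slot for each table, so a constant number $q_a$ of labels suffices. Any additional labels duplicate existing ones.

If $T$ contains one entity of each sort, put $\phi_T=(1-\text{cost})/2$. The cost is evaluated at the types in $T$, and each table is read from the atom of $T$ formed by its argument sorts. For all other $T$, put $\phi_T=0$.

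Any choice of tables defines a labeling. Conversely, given a labeling, choose a uniform representative of each type that occurs, independently, and read the tables from the representatives. Each sort occurs once in a nonzero factor, so this preserves the average cost in expectation. Hence the best labeling attains exactly the minimum cost under the empirical distributions of the types. This minimum is continuous in the distributions, and there are finitely many types. Thus, as $n\to\infty$,
$$\mathrm{OPT}(V)\longrightarrow\frac{r!}{r^r}\cdot\frac{1-\text{minimum expected cost}}2\quad\text{in probability}.$$
The two limits differ by at least $\Delta=r!\,\kappa/(16r^r)$.

**Small samples are indistinguishable.** Let an algorithm select $k\le M/10$ entities, and reveal their sorts and types to it. These determine all the factors that it sees. Even under adaptive selection, the revealed types are independent draws, given $\mu$ in the planted case.

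Regard the selected readers as edges $\{\ell_1,\ell_2\}$ of a multigraph on $[M]$. The expected number of cycles, including loops and parallel edges, is at most $\sum_{t\ge1}(2k/M)^t\le1/4$. On a forest, the planted signs are independent and uniform. Hence the observations in the two cases have total variation distance at most $1/4$.

An estimator with error $\Delta/3$ and success probability $2/3$ would distinguish the two cases with advantage $1/3-o(1)$ as $n\to\infty$, which is impossible. For small $\varepsilon$, Lemma 12 lets us choose a power of two $M=\tilde\Omega(\varepsilon^{-2^a})$ with $\Delta\ge6\varepsilon$. Then error $2\varepsilon$ requires more than $M/10$ entities, which proves the bound for $\mathrm{OPT}$.

The bound for $F_\tau$ follows from $\mathrm{OPT}(V)-\tau\log q\le F_\tau(V)\le\mathrm{OPT}(V)$. ∎

## References

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. 2014. AM with multiple Merlins. In *CCC*.

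[2] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. 2003. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.* 67(2).

[3] T. Austin and T. Tao. 2010. Testability and repair of hereditary hypergraph properties. *Random Structures & Algorithms* 36(4).

[4] B. Barak, P. Raghavendra, and D. Steurer. 2011. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*.

[5] X. Bei and W. Wu. 2026. The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468.

[6] E. Ben-Sasson and M. Sudan. 2008. Short PCPs with polylog query complexity. *SIAM J. Comput.* 38(2).

[7] I. Bender and R. Krauthgamer. 2026. Optimal sample complexity for Max-Cut. arXiv:2611.03205.

[8] G. Carenini and C. Seth. 2026. Testing implies distance estimation with polynomial loss. arXiv:2611.04276.

[9] S. Chatterjee and P. Diaconis. 2013. Estimating and understanding exponential random graph models. *Ann. Statist.* 41(5).

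[10] F. Chen, F. Weitkämper, and S. Malhotra. 2024. Understanding domain-size generalization in Markov logic networks. In *ECML PKDD*.

[11] I. Dinur. 2007. The PCP theorem by gap amplification. *J. ACM* 54(3).

[12] M. B. Giles. 2008. Multilevel Monte Carlo path simulation. *Oper. Res.* 56(3).

[13] O. Goldreich, S. Goldwasser, and D. Ron. 1998. Property testing and its connection to learning and approximation. *J. ACM* 45(4).

[14] V. Jain, F. Koehler, and E. Mossel. 2018. The vertex sample complexity of free energy is polynomial. In *COLT*.

[15] V. Jain, F. Koehler, and A. Risteski. 2019. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective. In *STOC*.

[16] M. Karpinski and R. Markó. 2015. Explicit bounds for nondeterministically testable hypergraph parameters. arXiv:1509.03046.

[17] O. Kuželka, Y. Wang, J. Davis, and S. Schockaert. 2018. Relational marginal problems: Theory and estimation. In *AAAI*.

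[18] L. Lovász and K. Vesztergombi. 2013. Non-deterministic graph property testing. *Combin. Probab. Comput.* 22(5).

[19] C. Mathieu and W. Schudy. 2008. Yet another algorithm for dense max cut: Go greedy. In *SODA*.

[20] H. Mittal, A. Bhardwaj, V. Gogate, and P. Singla. 2019. Domain-size aware Markov logic networks. In *AISTATS*.

[21] A. Montanari. 2008. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19(4).

[22] C. H. Papadimitriou and M. Yannakakis. 1991. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43(3).

[23] P. Raghavendra and N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*.

[24] M. Richardson and P. Domingos. 2006. Markov logic networks. *Mach. Learn.* 62.

[25] M. Rudelson and R. Vershynin. 2007. Sampling from large matrices: An approach through geometric functional analysis. *J. ACM* 54(4).

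[26] D. A. Spielman. 1996. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory* 42(6).

[27] G. Van den Broeck and J. Davis. 2012. Conditioning in first-order knowledge compilation and lifted probabilistic inference. In *AAAI*.
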